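\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newcommand{\hmu}{h_\mu}
\newcommand{\bmu}{b_\mu}
\newcommand{\rmu}{r_\mu}
\newcommand{\qmu}{q_\mu}
\newcommand{\sigmamu}{\sigma_\mu}
\newcommand{\Cmu}{C_\mu}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fbar}{\bar F}
\newcommand{\Deff}{D_{\mathrm{eff}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}

\title{Information Anatomy of Langevin Equilibria\\ from Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary diffusion sampled at intervals $\tau$ produces new information with every sample. The bound information is the part passed on to later samples, and the ephemeral information is the rest. Marzen and Crutchfield expanded these rates at small $\tau$ for two classes of Langevin equation. We give a short proof of the expansions through order one. The first class has a smooth potential, a constant invertible diffusion matrix, a normalizable equilibrium, and finite mean curvature. Here time reversal and the parallelogram law give an exact formula for the mean squared displacement, and two relative-entropy inequalities finish the proof. The propagator is never expanded and no growth condition is needed. The second class has a stable linear drift and noiseless coordinates that are driven, at full rank, by the noisy ones. Here we streamline a known reflection argument. Several constants in the original preprint, and its order-one term for the second class, require correction. We prove the corrected formulae.

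\medskip
\noindent\textbf{Keywords:} Langevin equation; entropy rate; bound information; ephemeral information; time reversal
\end{abstract}

\section{Introduction}

Record the position of a Brownian particle in a fixed potential once every $\tau$ units of time. Three questions can be asked of each new entry in the record:
\begin{itemize}
\item How surprising is it, given the earlier entries? This is measured by the \emph{entropy rate} $\hmu$.
\item How much of that surprise shows up again in later entries? This is the \emph{bound information} $\bmu$.
\item How much could not be recovered even from all the other entries? This is the \emph{ephemeral information} $\rmu$.
\end{itemize}
These quantities belong to the \emph{information anatomy} of James, Ellison, and Crutchfield \cite{JEC}.

Marzen and Crutchfield \cite{MC} computed the anatomy at small $\tau$ for gradient dynamics with invertible diffusion and for linear dynamics with noninvertible diffusion. In both cases the rates diverge, and the order-one term of $\hmu$ goes entirely to $\bmu$. For gradient dynamics they solve a hierarchy of equations for all moments of the propagator, in order to argue that it is nearly Gaussian. They present this as a sketch. Completing it would require passing from moments to entropies, with errors that can be averaged over an unbounded state space. For linear dynamics they expand the covariance matrix to fourth order and evaluate a Schur complement.

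Here, we avoid both calculations. For gradient dynamics we average over equilibrium from the start. The only moment needed is then the mean squared displacement, and reversibility gives it exactly. The resulting argument takes about a page and assumes only that the order-one coefficient in the answer is finite. We know of no earlier complete proof in this generality.

The ingredients have a history. The leading divergence of $\hmu$ is familiar from the $(\epsilon,\tau)$-entropy of Gaspard and Wang \cite{GW}. Haas, Yang, and Chu \cite{HYC} related a trajectory entropy to the force by a path-integral calculation. Separating the displacement from the integrated drift by their parity under time reversal is a classical device for reversible processes \cite{LZ,DFGW}. Bounding an endpoint relative entropy by Girsanov's formula is also standard, and the bound we use appears in the work of Agarwal, Harchaoui, Mulcahy, and Pal on Schr\"odinger bridges \cite[proof of Theorem 1, Step 2]{AHMP}. Our contribution is to notice that these tools pin the entropy from both sides.

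For linear dynamics the key idea is not ours. Barilari and Paoli \cite[Section 5.1]{BP} obtained the trace term of the covariance determinant by reflecting time. Tr\'elat and Zuazua \cite{TZ} use the centered form of this reflection for a single noise source. We only shorten the argument for the case at hand, where centering also makes the leading matrix block diagonal.

Section \ref{sec:background} fixes the definitions. Section \ref{sec:anatomy} states the results, collects them in Table \ref{tab:anatomy}, and lists the corrections to \cite{MC}. Section \ref{sec:examples} confirms those corrections on solvable examples. All comparisons are with the March 2014 preprint; we make no claim about the revised journal text.

The proofs are in the appendices. Appendices \ref{app:markov} and \ref{app:causal} treat the Markov reduction and the causal states. Appendix \ref{app:gradient} contains the main argument, and Appendix \ref{app:linear} the linear case. Appendix \ref{app:remainder}, on which the others do not depend, determines when the remainder is of the next order.

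\section{Background}
\label{sec:background}

Let $X_t$ be a stationary process with density $\rho$, observed at the multiples of $\tau$. Write $X_0$ for the present, $X_{:0}=(\ldots,X_{-2\tau},X_{-\tau})$ for the past, and $X_{\tau:}=(X_\tau,X_{2\tau},\ldots)$ for the future. Entropies are differential, logarithms are natural, and $\av{\cdot}$ denotes the stationary expectation. Following \cite{JEC,MC}, define the rates:
\begin{align*}
\tau\hmu(\tau) &= H[X_0|X_{:0}], &
\tau\bmu(\tau) &= I[X_0;X_{\tau:}|X_{:0}],\\
\tau\rmu(\tau) &= H[X_0|X_{:0},X_{\tau:}], &
\tau\sigmamu(\tau) &= I[X_{:0};X_{\tau:}|X_0],\\
\tau\qmu(\tau) &= I[X_{:0};X_{\tau:}]-I[X_{:0};X_{\tau:}|X_0], &
\tau H_0(\tau) &= H[X_0].
\end{align*}
The rates $\sigmamu$ and $\qmu$ are the \emph{elusive} and \emph{enigmatic} informations. The \emph{excess entropy} is $\EE=I[X_{:0},X_0;X_{\tau:}]$.

Two pasts belong to the same \emph{causal state} when they give the same conditional law for the samples that follow. The \emph{statistical complexity} $\Cmu$ is the entropy of the causal state \cite{CY}.

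\section{Information Anatomy of Langevin Dynamics}
\label{sec:anatomy}

For a Markov process with transition density $p_t$, everything is determined by $H[X_0]$ and the single function:
\begin{equation*}
\HH(t)=H[X_t|X_0]=-\av{\log p_t(X_0,X_t)} .
\end{equation*}
When $\HH$ is finite, Appendix \ref{app:markov} gives:
\begin{equation}
\begin{aligned}
\tau\hmu&=\HH(\tau), & \tau\bmu&=\HH(2\tau)-\HH(\tau), & \tau\rmu&=2\HH(\tau)-\HH(2\tau),\\
\sigmamu&=0, & \tau\qmu&=H[X_0]-\HH(2\tau), & \EE&=H[X_0]-\HH(\tau).
\end{aligned}
\label{eq:markov}
\end{equation}
For both classes below, the causal state is the last observed position (Appendix \ref{app:causal}), so $\Cmu=H[X_0]$. It remains to find an expansion:
\begin{equation}
\HH(t)=\frac N2\log t+c+\frac{\lambda}{2}\,t+o(t).
\label{eq:form}
\end{equation}
Substituting Eqn.~\ref{eq:form} into Eqn.~\ref{eq:markov} then yields Table \ref{tab:anatomy}. In both classes $\lambda$ turns out to be the mean divergence of the drift.

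\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
\textbf{Rate} & $\tau^{-1}\log\tau$ & $\tau^{-1}$ & $1$\\
\midrule
Stored $H_0=\Cmu/\tau$ & $0$ & $H[X_0]$ & $0$\\
Entropy $\hmu$ & $N/2$ & $c$ & $\lambda/2$\\
Bound $\bmu$ & $0$ & $\frac N2\log2$ & $\lambda/2$\\
Ephemeral $\rmu$ & $N/2$ & $c-\frac N2\log 2$ & $0$\\
Enigmatic $\qmu$ & $-N/2$ & $H[X_0]-c-\frac N2\log2$ & $-\lambda$\\
Elusive $\sigmamu$ & $0$ & $0$ & $0$\\
\midrule
\textbf{Dynamics} & $N$ & $c$ & $\lambda$\\
\midrule
Gradient & $n$ & $\frac12\log\det(2\pi eD)$ & $-\av{\nabla\cdot(D\nabla U)}$\\
Linear & $n+3m$ & $\frac12\log\big[(2\pi e)^{n+m}12^{-m}\det D\det\Deff\big]$ & $\tr B$\\
\bottomrule
\end{tabular}
\caption{Coefficients of the rates as $\tau\to0$. The error is $o(1)$ under the hypotheses of Theorem \ref{thm:gradient} with $\kappa$ finite, and $O(\tau)$ under those of Theorem \ref{thm:linear}. If $H[X_0]=+\infty$, then $H_0$ and $\qmu$ are infinite and the other rows are unaffected.}
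\label{tab:anatomy}
\end{table}

\subsection{Gradient Dynamics with Invertible Diffusion}

Consider the equation in $\R^n$:
\begin{equation}
dX_t=-D\nabla U(X_t)\,dt+D^{1/2}dW_t ,
\label{eq:gradient}
\end{equation}
where $W$ is a standard Brownian motion, $D$ is constant, symmetric and positive definite, and $U$ is smooth (analytic, for example). Assume that $Z=\int e^{-2U}dx<\infty$, and start from the equilibrium density $\rho=e^{-2U}/Z$. Define the mean squared force and the mean curvature:
\begin{equation*}
J=\av{\nabla U^\top D\,\nabla U}\in[0,\infty],
\qquad
\kappa=\av{\nabla\cdot(D\nabla U)} .
\end{equation*}

\begin{theorem}
\label{thm:gradient}
Under these assumptions:
\begin{equation}
\lim_{t\to0}\frac{\HH(t)-\frac12\log\det(2\pi e\,tD)}{t}=-J .
\label{eq:limit}
\end{equation}
Whenever the integral defining $\kappa$ exists, $\kappa=2J$. In particular, if $\kappa$ is finite, then $\HH$ is finite and:
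\begin{equation*}
\HH(t)=\frac12\log\det(2\pi e\,tD)-\frac\kappa2\,t+o(t).
\end{equation*}
\end{theorem}

Appendix \ref{app:gradient} gives the proof. Finiteness of $\kappa$ is implicit in \cite{MC}, since $\kappa$ appears in the answer. Equation~\ref{eq:limit} shows that an expansion of the form in Eqn.~\ref{eq:form} exists exactly when $J<\infty$. The two rates of chief interest are:
\begin{equation*}
\bmu(\tau)=\frac{n\log2}{2\tau}-\frac\kappa2+o(1),
\qquad
\rmu(\tau)=\frac{\log\det(\pi e\,\tau D)}{2\tau}+o(1).
\end{equation*}
Thus, to this order, the potential enters the bound information and not the ephemeral information.

The whole $\bmu$ row, and all $\tau^{-1}\log\tau$ and order-one entries, agree with Table 1 of \cite{MC}. The $\tau^{-1}$ entries of $\hmu$, $\rmu$, and $\qmu$ differ from those printed there by constants depending only on $n$. Section \ref{sec:ex1} shows that the change is necessary.

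\subsection{Linear Dynamics with Noninvertible Diffusion}

Now split the state as $x=(x_d,x_n)\in\R^m\times\R^n$ and let noise act on $x_n$ alone:
\begin{equation}
dX_t=(A+BX_t)\,dt+PD^{1/2}dW_t,
\qquad
B=\begin{pmatrix}B_{dd}&B_{dn}\\B_{nd}&B_{nn}\end{pmatrix},
\quad
P=\begin{pmatrix}0\\I_n\end{pmatrix}.
\label{eq:linear}
\end{equation}
Here $A$ is a constant vector and $D$ is a positive definite $n\times n$ matrix. The eigenvalues of $B$ have negative real parts, so that there is an equilibrium to start from. As in Appendix D of \cite{MC}, assume that $\Deff=B_{dn}DB_{dn}^\top$ is invertible.

\begin{theorem}
\label{thm:linear}
Under these assumptions:
\begin{equation*}
\HH(t)=\frac{n+3m}{2}\log t
+\frac12\log\frac{(2\pi e)^{n+m}\det D\,\det\Deff}{12^m}
+\frac{\tr B}{2}\,t+O(t^2).
\end{equation*}
\end{theorem}

Appendix \ref{app:linear} gives the proof. Each noiseless coordinate contributes $3$ to $N$, whereas it would contribute $1$ under any nonzero amount of independent noise. This is the discontinuity found in \cite{MC}, whose count $n+2m$ equals our $N$ when its $n$ is read as the total dimension.

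The order-one term of $\hmu$ and $\bmu$, however, is $\frac12(\tr B_{dd}+\tr B_{nn})$. The value $\frac12(\tr B_{dd}-3\tr B_{nn})$ in the preprint is incorrect, as Section \ref{sec:ex2} shows. The numerical constants in $c$ also differ from those printed there.

\section{Examples}
\label{sec:examples}

Two solvable systems test the corrections without using the theorems.

\subsection{A Harmonic Well}
\label{sec:ex1}

Take $n=D=1$ and $U(x)=x^2/2$, so that $\kappa=1$. The propagator is Gaussian with variance $(1-e^{-2t})/2$, and Eqn.~\ref{eq:markov} gives exactly:
\begin{equation*}
\tau\bmu=\tfrac12\log(1+e^{-2\tau}),
\qquad
\tau\rmu=\tfrac12\log(\pi e\tanh\tau).
\end{equation*}
Hence $\tau\bmu=\frac12\log2-\frac\tau2+O(\tau^2)$ and $\tau\rmu=\frac12\log(\pi e\tau)+O(\tau^2)$, as in Table \ref{tab:anatomy}. The preprint has $2\pi e$ in place of $\pi e$.

\subsection{A Noiseless Coordinate Driven by a Noisy One}
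\label{sec:ex2}

Take $m=n=D=1$, with drift $-x_d+x_n$ for $x_d$ and drift $-x_n$ for $x_n$. The propagator's covariance and its determinant are:
\begin{equation*}
\Sigma_t=\int_0^t e^{-2s}\begin{pmatrix}s^2&s\\s&1\end{pmatrix}ds,
\qquad
\det\Sigma_t=\frac{e^{-2t}}{4}(\sinh^2t-t^2)=\frac{t^4e^{-2t}}{12}\big(1+O(t^2)\big).
\end{equation*}
Hence $\bmu=2\tau^{-1}\log2-1+O(\tau)$. The order-one term is $\frac12\tr B=-1$, while the preprint's formula gives $+1$.

\section{Conclusions}

The small-$\tau$ anatomy of both classes follows from the first three terms of one function, $H[X_t|X_0]$. In each class, reflecting the sampling interval about its midpoint replaces the calculation of the third term. For gradient dynamics the reflection makes displacement orthogonal to integrated force. For linear dynamics it makes a determinant even in $t$.

The gradient argument concerns equilibrium averages. It does not give the expansion at a fixed initial position, which \cite{MC} uses as an intermediate step and in an application to adaptive agents. The anatomy itself does not need that expansion.

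\appendix

\section{Reduction to Two-Time Entropies}
\label{app:markov}

We prove Eqn.~\ref{eq:markov}; this reduction is also the starting point of \cite{MC}. By the Markov property, the density of $X_0$ given the past, and its density given both past and future, are respectively:
\begin{equation*}
p_\tau(X_{-\tau},X_0)
\qquad\text{and}\qquad
\frac{p_\tau(X_{-\tau},X_0)\,p_\tau(X_0,X_\tau)}{p_{2\tau}(X_{-\tau},X_\tau)} .
\end{equation*}
Averaging their negative logarithms gives $\tau\hmu$ and $\tau\rmu$, and $\bmu=\hmu-\rmu$. Past and future are independent given the present, so $\sigmamu=0$. The Markov property also gives $\tau\qmu=I[X_{-\tau};X_\tau]$ and $\EE=I[X_0;X_\tau]$. Finally, $H[X_0]=\HH(t)+I[X_0;X_t]$ holds in $(-\infty,\infty]$ by stationarity. \qed

\section{The Causal State is the Last Position}
\label{app:causal}

By the Markov property, it suffices to show that $p_t(x,\cdot)=p_t(y,\cdot)$ forces $x=y$. For Eqn.~\ref{eq:linear} this is immediate, because the two means differ by $e^{tB}(x-y)$.

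For Eqn.~\ref{eq:gradient}, put $k_t(x,y)=p_t(x,y)/\rho(y)$. This is the heat kernel of a smooth weighted Euclidean space. It is therefore continuous and symmetric, and $k_t(x,y)=\int k_{t/2}(x,z)k_{t/2}(y,z)\rho(z)dz$ for all $x,y$ \cite[Chapter 7]{Gri}. If $k_t(x,\cdot)=k_t(y,\cdot)$, then:
\begin{equation*}
\int\big(k_{t/2}(x,z)-k_{t/2}(y,z)\big)^2\rho(z)\,dz=k_t(x,x)-k_t(y,x)-k_t(x,y)+k_t(y,y)=0 .
\end{equation*}
So the two laws also agree at times $t/2,t/4,\ldots$. They converge to the point masses at $x$ and $y$, and hence $x=y$. \qed

\section{Entropy of the Gradient Propagator}
\label{app:gradient}

We prove Theorem \ref{thm:gradient}. The substitution $x\mapsto D^{-1/2}x$ preserves $J$ and $\kappa$ and shifts $\HH$ by $-\frac12\log\det D$, so we may take $D=I$. Write $F_s=-\nabla U(X_s)$ for the force. For fixed $t>0$, define the displacement and the time-averaged force:
\begin{equation*}
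\delta=X_t-X_0,
\qquad
\Fbar=\frac1t\int_0^tF_s\,ds,
\qquad\text{so that}\qquad
\delta=t\Fbar+W_t .
\end{equation*}

The solution does not explode. This is presupposed in \cite{MC}, and it holds because a complete weighted manifold of finite volume is stochastically complete \cite[Chapter 11]{Gri}. We use two other textbook facts.
\begin{itemize}
\item \emph{Relative entropy} is nonnegative, and does not increase when both laws are pushed forward by the same map \cite{Gray}.
\item \emph{Girsanov's formula} \cite[Chapter 7]{LS}. For a nonexploding diffusion with smooth drift $F$ and unit noise, the law of the path on $[0,t]$ has density $L$ with respect to Wiener measure from the same starting point, where:
\begin{equation*}
\log L=\int_0^tF_s\cdot dX_s-\frac12\int_0^t|F_s|^2ds=\int_0^tF_s\cdot dW_s+\frac12\int_0^t|F_s|^2ds .
\end{equation*}
\end{itemize}

\paragraph{Step 1: Reverse time.}
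Wiener measure with a Lebesgue-distributed starting point is invariant under $s\mapsto t-s$. By It\^o's formula, the density of our path with respect to that measure is:
\begin{equation*}
\rho(X_0)L=\frac1Z\exp\Big(-U(X_0)-U(X_t)-\frac12\int_0^t\big(|\nabla U|^2-\nabla^2U\big)(X_s)\,ds\Big),
\end{equation*}
which is invariant too. So the process is stationary and reversible.

Reversal changes the sign of $\delta$ and fixes $\Fbar$. Thus $t\Fbar+\delta$ has the same law as $t\Fbar-\delta=-W_t$, and both have mean square $nt$. The parallelogram law gives:
\begin{equation}
\av{|\delta|^2}+t^2\av{|\Fbar|^2}=nt .
\label{eq:pythagoras}
\end{equation}
In particular, $\delta$ and $\Fbar$ are square integrable.

\paragraph{Step 2: Compare with a Gaussian.}
Let $v$ be a square-integrable vector function of $X_0$. Let $K_v\ge0$ be the relative entropy of $p_t(X_0,\cdot)$ with respect to $\mathcal N(X_0+tv,\,tI)$, averaged over $X_0$. Writing out the Gaussian density gives:
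\begin{equation*}
\HH(t)=\frac n2\log(2\pi t)+\frac{\av{|\delta-tv|^2}}{2t}-K_v .
\end{equation*}
Since $W_t$ is independent of $X_0$, we have $\av{v\cdot\delta}=t\av{v\cdot\Fbar}$. Expand the square and use Eqn.~\ref{eq:pythagoras} to obtain the exact identity:
\begin{equation}
f(t):=\frac{\HH(t)-\frac n2\log(2\pi et)}{t}
=-\av{|\Fbar|^2}+\frac12\av{|\Fbar-v|^2}-\frac{K_v}{t}.
\label{eq:identity}
\end{equation}

\paragraph{Step 3: Take $v=0$ and $v=F_0$.}
Suppose that $J<\infty$. The endpoint is a function of the path, so $K_0\le\av{\log L}=tJ/2$. Jensen's inequality gives $\av{|\Fbar|^2}\le J$. Equation~\ref{eq:identity} with $v=0$ therefore bounds $f$ below, and with $v=F_0$ it bounds $f$ above:
\begin{equation}
-J\;\le\;-\frac12\av{|\Fbar|^2}-\frac J2\;\le\; f(t)\;\le\;-\av{|\Fbar|^2}+\frac12\av{|\Fbar-F_0|^2}.
\label{eq:sandwich}
\end{equation}
In particular, $\HH(t)$ is finite for every $t>0$.

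As $t\to0$, continuity of paths gives $\Fbar\to F_0$ almost surely. Since $\av{|\Fbar|^2}\le J=\av{|F_0|^2}$, Fatou's lemma applied to $2|\Fbar|^2+2|F_0|^2-|\Fbar-F_0|^2\ge0$ shows that $\Fbar\to F_0$ in mean square. So the right side of Eqn.~\ref{eq:sandwich} tends to $-J$, which proves Eqn.~\ref{eq:limit}.

If $J=\infty$, the choice $v=0$ gives $f(t)\le-\frac12\av{|\Fbar|^2}$, and this tends to $-\infty$ by Fatou's lemma.

\paragraph{Step 4: Integrate by parts.}
Let $\chi_R(x)=\chi(x/R)$, where $\chi$ is smooth, compactly supported, radially nonincreasing, and equal to $1$ near the origin. Put $J_R=\av{\chi_R^2|\nabla U|^2}$, which increases to $J$. Since $\nabla\rho=-2\rho\nabla U$, integration by parts and the Cauchy--Schwarz inequality give:
\begin{equation*}
\av{\chi_R^2\nabla^2U}=2J_R-2\av{\chi_R\nabla\chi_R\cdot\nabla U}=2J_R+O\big(\sqrt{J_R}/R\big).
\end{equation*}
As $R\to\infty$, the right side tends to $2J$, finite or not. The left side tends to $\kappa$ whenever $\kappa$ exists, by monotone convergence of its positive and negative parts. \qed

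\section{Entropy of the Linear Propagator}
\label{app:linear}

We prove Theorem \ref{thm:linear}, using the reflection of \cite{BP,TZ}. The propagator is Gaussian with covariance $\Sigma_t=\int_0^te^{sB}PDP^\top e^{sB^\top}ds$, so $\HH(t)=\frac12\log\det(2\pi e\Sigma_t)$. Substituting $s=t/2+ut$ gives:
\begin{equation*}
\Sigma_t=t\,e^{tB/2}\,G(t)\,e^{tB^\top/2},
\qquad
G(t)=\int_{-1/2}^{1/2}e^{utB}PDP^\top e^{utB^\top}du .
\end{equation*}
The matrix $G$ is analytic in $t$, and the substitution $u\mapsto-u$ shows that it is even.

The upper block of $e^{utB}P$ is $utB_{dn}+O(t^2)$ and the lower block is $I_n+O(t)$. Dividing the first $m$ rows and the first $m$ columns of $G(t)$ by $t$ therefore gives, as $t\to0$:
\begin{equation*}
t^{-2m}\det G(t)\longrightarrow
\det\int_{-1/2}^{1/2}\begin{pmatrix}u^2\Deff&uB_{dn}D\\uDB_{dn}^\top&D\end{pmatrix}du
=\frac{\det\Deff\,\det D}{12^m}>0 .
\end{equation*}
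The left side extends to an even analytic function of $t$, so it differs from its limit by $O(t^2)$. Taking logarithms in $\det\Sigma_t=t^{n+m}e^{t\tr B}\det G(t)$ completes the proof. \qed

\section{Size of the Remainder}
\label{app:remainder}

For gradient dynamics, \cite{MC} states $o(1)$ errors for $\hmu$, $\bmu$, and $\rmu$, but prints $O(\tau)$ in the formula for $\qmu$ derived from them. Equation~\ref{eq:sandwich} settles when the stronger error holds. Take $D=I$ and $J<\infty$, and let $M=\av{\tr(\Hess U)^2}$ be the mean of the sum of the squared second derivatives. We claim that:
\begin{equation}
0\le f(t)+J\le\frac{5M}{12}\,t,
\qquad
\liminf_{t\to0}\frac{f(t)+J}{t}\ge\frac M{12}.
\label{eq:remainder}
\end{equation}

Put $\phi(s)=\av{|F_s-F_0|^2}$. Stationarity, Eqn.~\ref{eq:sandwich}, and Jensen's inequality give:
\begin{equation*}
V:=J-\av{|\Fbar|^2}=\frac1{2t^2}\int_0^t\!\!\int_0^t\phi(|s-s'|)\,ds\,ds',
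\qquad
\frac V2\le f(t)+J\le V+\frac1{2t}\int_0^t\phi(s)\,ds .
\end{equation*}
Since the double integral of $|s-s'|$ is $t^3/3$, it suffices to show that $\phi(s)\le Ms$ and $\liminf_{s\to0}\phi(s)/s\ge M$.

For the first bound, assume $M<\infty$ and let $g$ be smooth and compactly supported. It\^o's formula writes $g(X_s)-g(X_0)$ as a time integral plus a martingale of variance $s\av{|\nabla g|^2}$. The parallelogram argument of Step 1 then gives $\av{|g(X_s)-g(X_0)|^2}\le s\av{|\nabla g|^2}$. Take $g=\chi_R\partial_iU$, sum over $i$, and let $R\to\infty$.

For the second bound, $(F_s-F_0)/\sqrt s$ converges in law to $-\Hess U(X_0)\,\xi$, where $\xi$ is an independent standard Gaussian vector. Fatou's lemma completes the proof of Eqn.~\ref{eq:remainder}.

Thus, if $M<\infty$, every error in Table \ref{tab:anatomy} is $O(\tau)$. If $M=\infty$ and $H[X_0]$ is finite, the errors in $\hmu$ and $\qmu$ are not. This happens for the analytic potential $U(x)=x^2/2+e^{-5x^2/4}\sin(e^{x^2})$. Here $\rho$ is comparable to $e^{-x^2}$ and $U''=-4x^2e^{3x^2/4}\sin(e^{x^2})+O(1)$, so $\kappa$ converges absolutely while $M=\infty$. An $O(\tau)$ error therefore does not follow from analyticity and finite mean curvature alone.

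\end{document}
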